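\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\act}[1]{\mathsf{#1}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{The Complexity of Learning in POMDPs with One Unknown Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayes-Adaptive POMDPs (BA-POMDPs) turn learning under partial observability into planning, and root sampling makes them about as cheap to simulate as ordinary POMDPs. We ask whether they are also as cheap to solve. For a model of fixed size, near-optimal behavior takes time polynomial and memory logarithmic in the horizon $h$ if the dynamics are known or if the state is observed. We show that both bounds fail when neither condition holds. We construct one fixed BA-POMDP, with a single unknown probability under a uniform prior, such that for every $\delta>0$ no polynomial-time agent comes within $h^{1-\delta}$ of the Bayes-optimal return unless $\PSPACE=\BPP$. Unconditionally, any agent that comes this close needs $h^{\Omega(\delta)}$ bits of memory. The same bounds hold, after a suitable history, when all transitions are unknown and have a uniform Dirichlet prior. When the model and the discount factor are part of the input, approximating the normalized value to any nontrivial constant is EXPSPACE-complete, whereas the problem is in EXPTIME for known dynamics and for observed states.
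\end{abstract}

\section{Introduction}

An agent that acts in a Partially Observable Markov Decision Process (POMDP) rarely knows all of its probabilities. The \emph{Bayes-Adaptive POMDP}~\cite{ross} defines what such an agent should ideally do. It places Dirichlet priors on the unknown probabilities and adds their counts to the hidden state, so that an optimal plan in the enlarged model is an optimal way to learn.

The enlarged model has infinitely many states, but there is reason to hope that this is harmless. Katt, Oliehoek and Amato~\cite{katt} adapt the tree search method POMCP~\cite{pomcp} to BA-POMDPs. They prove that a simulation can draw one model at its root and ignore the counts from then on, and their BA-POMCP handles problems with millions of counts. Its guarantee is asymptotic, however, and the tree that it searches grows exponentially with the horizon. This leaves a basic question. Is Bayes-optimal learning in a POMDP harder than planning in it?

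The question is sharpest for a small model with a long horizon, because there each source of difficulty is manageable alone. With known dynamics, the belief lies in a simplex of fixed dimension and can be discretized. With an observed state, the counts are observed too and take polynomially many values. One might expect a small POMDP with one unknown number, such as the accuracy of a sensor, to be manageable as well.

We show that it need not be. One unknown probability lets a POMDP of constant size check an arbitrary polynomial-time interactive proof, so that an agent who is nearly Bayes-optimal must be a nearly optimal prover. This gives lower bounds on time and memory in one fixed environment, which apply to every planner and every representation of the belief. We then carry these bounds over to ordinary Dirichlet priors on all transitions. Lastly, we determine the complexity of approximating discounted BA-POMDPs. Table~\ref{tab} summarizes the results.

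\begin{table}[ht]
\centering\small
\caption{Worst-case cost of near-optimal behavior. For a fixed model the permitted loss is $h^{1-\delta}$. The first two rows are standard (Proposition~\ref{prop:easy}).}\label{tab}
\begin{tabular}{llll}
\toprule
 & Fixed model: time & Fixed model: bits & Model and $\gamma$ as input\\
\midrule
Known dynamics & $\poly(h)$ & $O(\log h)$ & in EXPTIME\\
Observed state & $\poly(h)$ & $O(\log h)$ & in EXPTIME\\
Hidden state, one unknown & $\poly(h)$ iff $\PSPACE=\BPP$ & $h^{\Omega(\delta)}$ & EXPSPACE-complete\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

We review POMDPs and BA-POMDPs together with what is known about their complexity, and then the facts about interactive proofs that we use.

\subsection{POMDPs}

A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations, dynamics $D(s',z\mid s,a)$, rewards $R(s,a)\in[-1,1]$, and a known start state. Given a horizon $h$ and a discount factor $\gamma$, the value $V^\pi$ of a policy $\pi$ is the expectation of $\sum_{t=0}^{h-1}\gamma^tR(s_t,a_t)$. Policies may be randomized and may depend on the whole action-observation history. We allow $\gamma=1$ when $h$ is finite and $h=\infty$ when $\gamma<1$. We write
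\[
W=\sum_{t=0}^{h-1}\gamma^t,\qquad V^*=\sup_\pi V^\pi,
\]
and call $V^*-V^\pi$ the \emph{loss} of $\pi$.

An \emph{agent} is a randomized procedure that is told $h$ and then interacts with the model. It runs in \emph{polynomial time} if it is an algorithm whose total running time is polynomial in $h$. It uses \emph{$m$ bits of memory} if all that it carries from one step to the next is one of $2^m$ memory states. In the latter definition its rules for acting and for updating the memory are arbitrary, and may depend on $h$ and on the current time.

Finite-horizon planning is PSPACE-complete~\cite{pt} and hard to approximate~\cite{lgm}. It becomes EXPSPACE-complete for long horizons when exponentially many states are described succinctly~\cite{mgla}. These reductions encode the instance in a growing state space. Exact threshold questions over unbounded horizons are undecidable~\cite{mhc}, for probabilistic automata even in fixed dimension~\cite{bc}. None of this prevents near-optimal planning in a \emph{fixed} POMDP in time $\poly(h)$, which a grid on the belief simplex achieves~\cite{lovejoy,pbvi}.

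\subsection{BA-POMDPs}

In a BA-POMDP~\cite{ross}, each row $D(\cdot,\cdot\mid s,a)$ is either known or has an independent Dirichlet prior, given by counts $\chi_{sa}^{s'z}$ on its possible outcomes. An unknown row produces an outcome with probability proportional to its count, and that count then increases by one. The agent sees neither the states nor the counts, and $V^*$ is the Bayes-optimal value. The fully observed case is the Bayes-Adaptive MDP~\cite{duff}.

Under any policy, the resulting distribution over histories equals the one obtained by drawing $D$ from the prior once and keeping it fixed. This is the identity behind root sampling (\cite[Theorem~3]{katt}, following~\cite{guez}), and we use both descriptions.

We call a BA-POMDP a \emph{one-coin model} if all of its rows are known and rational except one. That row has two outcomes, with probabilities $\theta$ and $1-\theta$. Unless we say otherwise both counts are $1$, so $\theta$ is uniform on $[0,1]$.

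Earlier complexity results on model uncertainty concern an explicit finite list of candidate models~\cite{steimle,brice,bovy}. A prior on a fixed finite list gives a fixed POMDP, so it cannot produce the effects shown here. Regret bounds for posterior sampling~\cite{tang} concern many short episodes and assume access to a planner. They do not address the cost of acting Bayes-optimally within one long episode.

\subsection{Interactive Proofs}\label{sec:ip}

A \emph{verifier} is a one-tape Turing machine that at any step may either toss a public fair coin or read a bit from a \emph{prover}. We use the following theorem~\cite{lfkn,shamir}. Every language in PSPACE has a polynomial-time verifier such that members are accepted with probability $1$ with some prover, and non-members with probability at most $1/2$ with every prover. Sequential repetition makes this error exponentially small.

It is convenient to fix the movement of the head. A \emph{sweep machine} $U$ has a finite control and a tape of $N$ cells, initially blank. It \emph{visits} the cells $0,\dots,N-1$ in order, which we call a \emph{sweep}, and then starts again. At each visit a public coin is tossed and then the prover sends a bit. The machine updates its control state and the cell, based on the control state, the symbol in the cell, the coin, the bit, and whether the cell is the last. It must accept or reject within $N$ sweeps. We write $\omega_N$ for its largest acceptance probability over all provers.

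Any verifier without input can be converted into a sweep machine of polynomially related size. The first sweep writes the initial configuration, beginning with an end marker. Each later sweep performs one step, using the coin or bit of its first visit. It also shifts the configuration one cell to the right, which lets it handle moves to the left. The machine rejects when a non-blank symbol reaches the last cell. For $N\ge8$, it reproduces every run of at most $N/4$ steps, and it reproduces or rejects each longer run. The unused coins only serve as extra randomness for the prover.

\section{Verification via BA-POMDPs}\label{sec:construction}

Given a sweep machine $U$, we build a one-coin model $M(U)$ in which the agent plays the prover. The model does not depend on $N$ or $h$. It therefore stores only the control state of $U$, and relies on the agent to keep the tape and to report what each cell contains. Checking such reports with a secret is a familiar idea from finite-state verifiers~\cite{cl,ds} and memory checkers~\cite{blum}. Here the natural secret is the address of one cell, and a fixed model has no room for it.

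We let $\theta$ be the secret address. A coin bias can hold much information~\cite{ad}, but an automaton of fixed size that only tosses the coin cannot read its fine digits~\cite{hc}. The main idea is to \emph{let the agent do the reading}. During a visit to cell $j$, the model displays many bits of bias $j/N$. Occasionally it probes two visits, to compare what was written in the first with what is reported in the second. During a probe the displayed bits have bias $\theta$ instead. The agent notices this unless $\theta\approx j/N$, and it may then leave without penalty. An honest agent thus escapes almost every comparison between different cells. A dishonest agent cannot escape a comparison at the cell with $j/N\approx\theta$, and it does not know which cell that is.

For later use we allow $\theta\sim\mathrm{Beta}(\chi_1,\chi_0)$ with any positive integer counts. Let $B\ge1$ be an integer such that every subinterval of $[0,1]$ of length $\lambda\le1/2$ has prior mass at least $\lambda^B$. The uniform prior allows $B=1$. In general, the middle third of the interval has mass at least $(\lambda/3)^{\chi_0+\chi_1-1}$, so $B=3(\chi_0+\chi_1-1)$ works. Put $C=25+6B$.

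\paragraph{Rewards}
There are three absorbing states $\oplus$, $\ominus$ and $\odot$, which pay $+1$, $-1$ and $0$ per step. All other states pay $0$. The observation names an absorbing state when the model is in one, so rewards are observed. Any action that violates the syntax below leads to $\odot$. In particular, the agent can leave by playing an action $\act{quit}$ that is never legal. Observations that we do not mention are blank.

\paragraph{Words}
Sixteen of the actions are \emph{letters}. A letter consists of an address digit in $\{0,1\}$ and a repetition digit in $\{0,\dots,7\}$. A \emph{word} of $k$ letters, least significant first, encodes an address $j<N$ and a repetition number $r<N^3$, where $N=2^k$. Let $f=1$ if $r=N^3-1$ and $f=0$ otherwise. The \emph{successor} of the word has the same length and encodes $j+f \bmod N$ and $r+1\bmod N^3$.

Let $\mathrm{dec}_f$ be the map on words of any length that subtracts $f$ from the address and $1$ from the repetition number, discarding the final borrows. A finite automaton computes it letter by letter. A word $u'$ is the successor of $u$ exactly when $\mathrm{dec}_f(u')=u$, with $f$ taken from $u$.

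\paragraph{Opening and visits}
The model supplies the first word itself. During this \emph{opening} it ignores the agent. At each step it processes the letter $(0,0)$, and with probability $1/2$ it then announces that the word is complete. The opening thus has length $k$ with probability $2^{-k}$, and this sets the tape length $N=2^k$. The agent takes over at the $\act{end}$ of this word, and play continues in visits as shown in Algorithm~\ref{alg:visit}. If each word is the successor of the previous one, then a visit has $N^3$ words and a sweep has $N$ visits.

\begin{algorithm}[t]
\caption{\textsc{Visit} (the legal order of actions in $M(U)$)}\label{alg:visit}
\begin{algorithmic}[1]
\small
\Repeat
\State The agent types a nonempty word, followed by $\act{end}$.
\State The agent types the fixed string \textsc{Toss}.
\State The agent plays $\act{show}$, and the model displays one bit.
\Until{all repetition digits of the word are $7$; this last $\act{show}$ also displays a fresh fair coin}
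\State The agent plays $\act{commit}(\sigma,\mu)$, with a tape symbol $\sigma$ and a bit $\mu$. In the first sweep $\sigma$ must be blank.
\State The model applies the rule of $U$ to $\sigma$, the coin and $\mu$. The cell counts as the last of its sweep if all address digits of the latest word are $1$.
\end{algorithmic}
\end{algorithm}

\paragraph{Hidden bits}
While it reads a word, the model can sample hidden bits of three kinds, in the manner of Rabin's automaton for binary expansions~\cite{rabin}. Each bit uses fresh, independent randomness. The probabilities below are for a word of length $k$.
\begin{itemize}
\item The \emph{address bit} starts at $0$, and at each letter is replaced by the address digit with probability $1/2$. It ends with bias $j/N$. This is the bit that $\act{show}$ displays, except during a probe.
\item A \emph{lottery of order $i$} survives each letter with probability $2^{-i}$. It is \emph{won} if it survives the word, which has probability $N^{-i}$.
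\item A \emph{signature bit} starts at $0$. Number the letters $1,\dots,16$. At letter number $l$, the bit becomes $1$ with probability $l/32$, is kept with probability $1/32$, and otherwise becomes $0$. After a word $u$ its bias $e(u)$ is the fraction whose base-$32$ digits are the numbers of the letters of $u$ in reverse order.
\end{itemize}

\paragraph{Modes}
At the start, the model secretly chooses one of three modes with equal probability.
\begin{itemize}
\item \emph{Pay mode} holds a lottery of order $C$ on the opening word. If the lottery is won and $U$ later accepts, the model moves to $\oplus$.
\item \emph{Audit mode} holds a lottery of order $5$ on each word, and samples two signature bits $X_1,X_2$ of that word. It keeps these bits and the flag $f$ for the first word $u$ that wins. For the next word $u'$ it samples two signature bits $Y_1,Y_2$ of $\mathrm{dec}_f(u')$. At the $\act{end}$ of $u'$ it moves to the absorbing state with reward $-(X_1-Y_1)(X_2-Y_2)$. Such quadratic equality tests are classical for probabilistic automata~\cite{bertoni}.
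\item \emph{Probe mode} holds a lottery of order $2$ on the first word of each visit. The first visit that wins is \emph{probed}, and the symbol that $U$ writes there is stored. The first winning visit of the \emph{next} sweep is also probed. At its $\act{commit}(\sigma,\mu)$, the model moves to $\ominus$ if $\sigma$ differs from the stored symbol, even if $U$ halts there, and otherwise to $\odot$. If that sweep has no winner, the model moves to $\odot$ when the sweep ends. In a probed visit, each $\act{show}$ displays a fresh bit of bias $\theta$ in place of the address bit.
\end{itemize}
In all other cases in which $U$ halts, the model moves to $\odot$.

\paragraph{Sharing the coin}
Several states need a bit of bias $\theta$, but only one row may be unknown. We let them take turns. Let $p_1,\dots,p_d$ be the configurations of the finite data above in which a request for such a bit is pending. The string \textsc{Toss} is
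\[
\act{call}_1\ \act{flip}\ \act{back}_1\ \cdots\ \act{call}_d\ \act{flip}\ \act{back}_d .
\]
The action $\act{call}_i$ moves $p_i$ to a single state $\act{coin}$. From there $\act{flip}$ leads to $\act{heads}$ with probability $\theta$ and otherwise to $\act{tails}$. This is the unknown row. From these two states, $\act{back}_i$ returns to $p_i$ with the result recorded and the request cleared, at the position after $\act{back}_i$ in the string. Other actions in these three states lead to $\odot$. All other configurations wait and check the syntax. An agent that plays the wrong $\act{back}_i$ may alter the configuration, but the model remains in probe mode and so can never reach $\oplus$.

This completes $M(U)$. By storing the latest observation in the state, we may assume that the observation is a deterministic function of the state. The constant $C$ affects only the known transition probabilities.

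\section{Theoretical Analysis}

The main result says that lying to $M(U)$ does not pay, so that a good policy has to convince $U$ honestly. To state it, we turn a policy into a prover.

\begin{defn}\label{def:prover}
For a policy $\pi$ and $N=2^k$, the \emph{induced prover} $P(\pi,N)$ runs $\pi$ on simulated observations. It shows $\pi$ an opening of length $k$. During a visit to cell $j$, it answers each $\act{show}$ with a fresh bit of bias $j/N$, passes on the public coin of $U$, and sends to $U$ the bit $\mu$ that $\pi$ commits. If $\pi$ violates the syntax, departs from the successor word or reaches the horizon, the prover gives up and sends zeros from then on.
\end{defn}

This prover runs $\pi$ for at most $N^5(k+3d+3)$ steps, which is at most $N^6$ for large $N$. It needs neither $\theta$ nor the tape.

\begin{thm}\label{thm:main}
Let $U$ be a sweep machine and let $c=C+3$. The following holds for every sufficiently large power of two $N$, and all $h$ and $\gamma$ with $W\ge N^c$. If a policy $\pi$ has loss at most $W/N^c$ in $M(U)$, then $U$ with $N$ cells accepts $P(\pi,N)$ with probability at least $\omega_N-2/N$.
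\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We apply the theorem to one verifier. Fix a PSPACE-complete language $L$. Let $F_n$ be the smallest field of characteristic two with at least $n+2$ elements. Let $L_n:F_n^n\to F_n$ be the multilinear polynomial that agrees with the indicator of $L$ on $\{0,1\}^n$. It can be evaluated in polynomial space, by summing over $\{0,1\}^n$.

The verifier first tosses a coin to choose one of two tasks. It then draws $i\ge0$ with probability $2^{-i-1}$, and $n$ uniformly from $\{2^i,\dots,2^{i+1}-1\}$. The tasks are these.
\begin{itemize}
\item \emph{Compute.} It draws $y\in F_n^n$ uniformly and reads $v\in F_n$ from the prover. It then checks the claim $v=L_n(y)$ by an interactive proof with error $2^{-n}$.
\item \emph{Recall.} It draws $y\in\{0,1\}^n$ uniformly, then reads $n$ bits, and accepts if they equal $y$. The times at which it tosses and reads depend only on $n$.
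\end{itemize}
Let $U_\star$ be the corresponding sweep machine and let $M_\star=M(U_\star)$. There is a polynomial $p$ such that no run with size $n$ is cut off when $N\ge p(n)$. An honest prover then always succeeds at that size. Each pair of a task and a size $n$ has probability at least $1/(4n^2)$. Switching to the honest prover on one such pair cannot raise the acceptance probability above $\omega_N$. Hence, under the hypotheses of Theorem~\ref{thm:main}, the induced prover satisfies
\begin{equation}\label{eq:task}
\Pr(\text{reject}\mid\text{task},n)\le 8n^2/N\qquad\text{for both tasks, whenever }N\ge p(n).
\end{equation}

We state the consequences for $\gamma=1$, where $W=h$. The proofs also work for $\gamma=1-1/h$, where $W\ge h/2$, after adjusting constants.

\begin{cor}\label{cor:time}
Fix $\delta\in(0,1]$. There is a polynomial-time agent with loss at most $h^{1-\delta}$ in $M_\star$ for all large $h$ if and only if $\PSPACE=\BPP$.
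\end{cor}
\begin{proof}
Suppose that the agent exists, and let $x\in\{0,1\}^n$ with $n$ large. Let $N$ be the least power of two above $\max\{p(n),80n^2(n+1)\}$, and let $h=N^{\lceil c/\delta\rceil}$. Then $h^{1-\delta}\le h/N^c$, so~\eqref{eq:task} applies.

For any $y\in F_n^n$ we can run the induced prover with the coins that select the compute task, $n$ and $y$, and with all other coins fresh. We record the value $v$ that it announces. This takes time $\poly(n)$. For uniform $y$, inequality~\eqref{eq:task} and the soundness of the interactive proof give
\[
\Pr(v\ne L_n(y))\le\frac1{10(n+1)}+2^{-n}.
\]
We finish with the random self-reduction of~\cite{bf,lipton}. Draw $y$ uniformly, and obtain values at $x+ty$ for $n+1$ distinct nonzero $t\in F_n$. Each of these points is uniform, so all values are correct with probability at least $2/3$. The polynomial $t\mapsto L_n(x+ty)$ has degree at most $n$, and interpolation at $t=0$ decides whether $x\in L$. Thus $L\in\BPP$.

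Conversely, a Bayes-optimal action can be computed in space $\poly(h)$ by Proposition~\ref{prop:easy}(c) below. If $\PSPACE=\BPP$, it can be computed in time $\poly(h)$ with error probability $1/(2h^2)$. The resulting agent has loss at most $1$.
\end{proof}

The same reduction turns an agent with running time $2^{h^{o(1)}}$ into a randomized algorithm for quantified Boolean formulas with running time $2^{n^{o(1)}}$. The next bound needs no complexity assumption.

\begin{cor}\label{cor:memory}
There is a constant $\kappa>0$ such that, for every $\delta\in(0,1]$ and all large $h$, every agent with loss at most $h^{1-\delta}$ in $M_\star$ uses at least $h^{\kappa\delta}$ bits of memory.
\end{cor}
\begin{proof}
Let $N$ be the largest power of two with $N^c\le h^\delta$. Let $n$ be the largest integer with $\max\{p(n),16n^2\}\le N$, so that $n=h^{\Omega(\delta)}$. By~\eqref{eq:task}, the induced prover recalls a uniform $y\in\{0,1\}^n$ with probability at least $1/2$.

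Suppose that the agent uses $m$ bits. Consider the end of the visit in which the last bit of $y$ is drawn. Either the prover has given up, or the agent is in one of $2^m$ memory states at a time that depends only on $n$ and $N$. All later answers depend on $y$ only through this situation $\xi$, which has at most $2^m+1$ values. The success probability is therefore
\[
2^{-n}\sum_{y,\xi}\Pr(\xi\mid y)\Pr(\text{the answer is }y\mid\xi)\le 2^{-n}(2^m+1).
\]
Hence $m\ge n-2$.
\end{proof}

A particle for $M_\star$ consists of a state and two counts, and takes $O(\log h)$ bits. An agent that carries only a particle filter between steps thus needs $h^{\Omega(\delta)}$ particles, however it resamples them and however long it plans.

The known probabilities in $M_\star$ were chosen with care, but they need not be built into the prior, because experience can teach them. The next result uses a known deterministic sensor and Dirichlet priors on the transitions, as in the Sysadmin experiments of~\cite{katt}.

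\begin{thm}\label{thm:prior}
There are finite sets $S,A,Z$, a start state, a known deterministic observation function and rewards in $\{-1,0,1\}$ with the following property. Fix any positive integer counts on all transitions $(s,a,s')$, for instance the uniform prior. Then for every $h$ there is a history $\eta_h$ of positive probability, computable in time $\poly(h)$, such that the lower bounds of Corollaries~\ref{cor:time} and~\ref{cor:memory} hold for agents that take over after $\eta_h$ with $h$ steps to go. Here loss is measured under the posterior.
\end{thm}
\begin{proof}
See Appendix~\ref{app:prior}.
\end{proof}

We next let the model be part of the input. It is given by explicit tables of rational numbers, $\gamma<1$ is written in binary, and $h=\infty$. The gap can then be made almost as large as the range of the value.

\begin{thm}\label{thm:exp}
Fix $\varepsilon\in(0,1/2)$. Distinguishing BA-POMDPs with $(1-\gamma)V^*\ge1-\varepsilon$ from those with $(1-\gamma)V^*\le\varepsilon$ is EXPSPACE-complete. It is hard already for one-coin models with rewards in $\{0,1\}$. The same problem is in EXPTIME if the dynamics are known or the state is observed.
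\end{thm}
\begin{proof}
Hardness is shown in Appendix~\ref{app:exp}. Truncating at $h=O(1/(1-\gamma))$ changes the normalized value by an arbitrarily small constant. This $h$ is at most exponential in the input length, so the upper bounds follow from Proposition~\ref{prop:easy}.
\end{proof}

Finally, we record the standard upper bounds~\cite{lovejoy,pbvi,duff,pt} that were used above.

\begin{prop}\label{prop:easy}
Consider a BA-POMDP with description length $n$, finite horizon $h$ and $K$ counts, and let $\varepsilon\in(0,1]$.
\begin{itemize}
\item[(a)] If the dynamics are known, loss $\varepsilon$ can be attained, and $V^*$ found to within $\varepsilon$, in time $\poly(n)(2|S|h/\varepsilon)^{O(|S|)}$. The agent uses $O(|S|\log(2|S|h/\varepsilon))$ bits.
\item[(b)] If the state is observed, $V^*$ and an optimal policy can be found in time $\poly(n,h)(h+1)^{K}$. The agent uses $O(\log|S|+K\log(h+1))$ bits.
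\item[(c)] In general, $V^*$ and an optimal action after any history can be found in space $\poly(n,h)$.
\end{itemize}
\end{prop}
\begin{proof}
(a) Take a grid that comes within $\ell_1$-distance $\varepsilon/(2h^2)$ of every belief. Going backwards in time, create a controller node for each grid point. Choose its action, and a next node for each observation, to maximize its value at that point. Node values and the optimal value are $h$-Lipschitz in the belief. The worst-case loss of the best node therefore grows by at most $\varepsilon/h$ per step.

(b) Use dynamic programming over the at most $|S|(h+1)^K$ pairs of a state and a count vector.

(c) Traverse the tree of histories depth first, maximizing over actions and summing over observations. At each node, obtain the probability-weighted reward by enumerating the state sequences. All terms have a common denominator with $\poly(n,h)$ bits, because each row total takes at most $h+1$ values.
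\end{proof}

\section{Conclusion}

Root sampling shows that an unknown model adds little to the cost of simulating a POMDP. We showed that it can add a great deal to the cost of solving one. With a single unknown probability, a fixed POMDP can demand the power of polynomial space and polynomially many bits of memory, and the general approximation problem is EXPSPACE-complete. Unless $\PSPACE=\BPP$, a polynomial-time guarantee for BA-POMCP or any other planner must therefore assume more than a small model with few unknowns.

The results concern the worst case, and our models are artificial. Two questions remain open. The first is whether a fixed model can be hard when the permitted loss is a constant fraction of $h$. The second is whether Theorem~\ref{thm:prior} holds from the empty history.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Notation}
\begin{itemize}
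\item We fix $N=2^k$. The value of $\pi$ given that the opening has length $k$ is $V_k^\pi$, and $V_k^*=\sup_\pi V_k^\pi$. All probabilities in the two lemmas below are conditioned on this length.
\item $w_t=\sum_{t<t'<h}\gamma^{t'}$ is the return from entering $\oplus$ by the action at step $t$. It is nonincreasing in $t$, and $W-(t+1)\le w_t\le W$. We extend policies beyond the horizon by quitting.
\item $G=W/(3N^C)$.
\item $\mathrm{acc}(\pi)$ is the probability that $U$ accepts $P(\pi,N)$.
\end{itemize}

\subsection*{Definitions}
\begin{defn}
The \emph{reference run} of $\pi$ is its action-observation history in pay mode, up to and including the action that leads to an absorbing state, if there is one.
\end{defn}
The reference run is independent of $\theta$ and of the lottery held in pay mode.

\begin{defn}
A \emph{counter fault} is a legal $\act{end}$ of a word that is not the successor of the previous word. A \emph{tape fault} is a legal $\act{commit}(\sigma,\mu)$ in which $\sigma$ differs from the symbol that $U$ wrote $N$ visits earlier. We write $\tau$ for the step of the first fault in the reference run, and $F_{\rm ctr}$ and $F_{\rm tape}$ for the events that it exists and is of the respective kind.
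\end{defn}
Faults are determined by the history. Until the first one, the model carries out a true run of $U$ on $N$ cells. Such a run has at most $N^2$ visits and $N^5$ words, and all of these words have length $k$.

\subsection*{Proof of Main Theorem}

We use two lemmas, which are proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The length of the opening is announced before any action has an effect. A policy can therefore be replaced for one length without changing its value for the others. With Lemmas~\ref{lem:sound} and~\ref{lem:complete}, this gives
\[
\frac{W}{N^{C+3}}\ \ge\ V^*-V^\pi\ \ge\ \frac1N\,(V_k^*-V_k^\pi)\ \ge\ \frac GN\Big(\omega_N-\frac1N-\mathrm{acc}(\pi)\Big).
\]
Hence $\mathrm{acc}(\pi)\ge\omega_N-1/N-3/N^2\ge\omega_N-2/N$.
\end{proof}

\begin{lem}\label{lem:sound}
Every policy satisfies $V_k^\pi\le G\cdot\mathrm{acc}(\pi)$.
\end{lem}
\begin{proof}
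We bound the expected return in each mode. We use twice that $(1-1/m)^m\ge1/4$ for $m\ge2$.

\emph{Pay mode.} The induced prover simulates the reference run exactly as long as that run can still end in acceptance without a fault. Such an acceptance therefore has probability at most $\mathrm{acc}(\pi)$. Any other acceptance happens at step $\tau$ or later. The expected return is thus at most
\begin{equation}\label{eq:pay}
N^{-C}\big(W\,\mathrm{acc}(\pi)+\E[w_\tau;F_{\rm ctr}]+\E[w_\tau;F_{\rm tape}]\big).
\end{equation}

\emph{Audit mode.} The lotteries and signature bits do not affect the observations until the audit ends the run. We may therefore draw the whole reference run first, and the hidden bits afterwards. Suppose that $u$ is the first word to win. If the reference run does not complete another word, the return is $0$. If it completes $u'$ at step $t$, then by independence of the four signature bits the expected return is
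\[
-w_t\big(e(u)-e(\mathrm{dec}_f(u'))\big)^2\le0 .
\]
On $F_{\rm ctr}$, let $u'$ be the faulty word and $u$ the word before it. Then $u$ is the first to win with probability at least $N^{-5}(1-N^{-5})^{N^5}\ge N^{-5}/4$.

The words $u$ and $\mathrm{dec}_f(u')$ differ, $u$ has length $k$, and letters have nonzero numbers. Their base-$32$ expansions, padded with zeros, therefore first differ at a position $i\le k+1$. The later digits change the difference by at most $\frac{16}{31}32^{-i}$. It follows that
\[
|e(u)-e(\mathrm{dec}_f(u'))|\ge\tfrac{15}{31}\,32^{-k-1}\ge2^{-7}N^{-5},
\]
whatever the length of $u'$. Since $N\ge2$ and $C\ge31$, the expected return in audit mode is at most
\begin{equation}\label{eq:audit}
-2^{-16}N^{-15}\,\E[w_\tau;F_{\rm ctr}]\le-N^{-C}\,\E[w_\tau;F_{\rm ctr}].
\end{equation}

\emph{Probe mode.} Here no reward is positive. Let $\eta$ be a history that ends with its first fault, a tape fault, and that begins the reference run with probability $P_{\rm ref}(\eta)>0$. Suppose that the fault is in visit $v$, at address $j$, and put $x=j/N$. The cell was last written in visit $v-N$, in the previous sweep.

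Consider the event that the history is $\eta$ and that, among the first $v$ visits, exactly $v-N$ and $v$ win their lotteries. On this event the model enters $\ominus$ at step $\tau$. Given $\theta$, the event has probability
\[
N^{-4}(1-N^{-2})^{v-2}\;P_{\rm ref}(\eta)\;\Lambda(\theta),
\qquad
\Lambda(\theta)=\Big(\frac\theta x\Big)^{n_1}\Big(\frac{1-\theta}{1-x}\Big)^{n_0}.
\]
Here $n_1$ and $n_0$ count the ones and zeros displayed in the two probed visits, not including the public coins, so $n_0+n_1=2N^3$. The formula holds because the actions, the public coins and all other displayed bits contribute the same factors as in the reference run. If $x=0$ then $n_1=0$, and the first factor of $\Lambda$ is read as $1$.

Let $x\le\theta\le x+1/(4N^4)$. Since $1-x\ge1/N$, Bernoulli's inequality gives
\[
\Lambda(\theta)\ge\Big(1-\frac1{4N^3}\Big)^{2N^3}\ge\frac12 .
\]
This interval has prior mass at least $(4N^4)^{-B}$. As $v\le N^2$, our event has probability at least
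\[
\tfrac18N^{-4}(4N^4)^{-B}P_{\rm ref}(\eta)\ge N^{-7-6B}P_{\rm ref}(\eta)\ge N^{-C}P_{\rm ref}(\eta).
\]
Different histories $\eta$ give disjoint events. Summing over them, the expected return in probe mode is at most
\begin{equation}\label{eq:probe}
-N^{-C}\,\E[w_\tau;F_{\rm tape}].
\end{equation}
The average of~\eqref{eq:pay}, \eqref{eq:audit} and~\eqref{eq:probe} is $G\cdot\mathrm{acc}(\pi)$.
\end{proof}

\begin{lem}\label{lem:complete}
If $N$ is sufficiently large and $W\ge N^8$, then $V_k^*\ge G(\omega_N-1/N)$.
\end{lem}
\begin{proof}
Consider the policy that follows the syntax, types successor words, reports the tape truthfully and sends the bits of an optimal prover. There is one exception. It quits instead of committing if the fraction of ones among the $N^3$ bits of the visit differs from $j/N$ by more than $1/(4N)$. By Hoeffding's inequality, the average of $N^3$ independent bits is at least $1/(4N)$ away from their common bias with probability at most $\beta=2e^{-N/8}$.

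In pay mode the policy quits with probability at most $N^2\beta$, and the run ends within $N^6$ steps. The expected return is at least $N^{-C}\big(W(\omega_N-N^2\beta)-N^6\big)$. In audit mode all compared signatures are equal, so the expected return is $0$.

In probe mode, reaching $\ominus$ requires two probed visits in which the policy does not quit. Their addresses must differ, because the visits lie in consecutive sweeps and the reports are true. One of the two addresses then satisfies $|\theta-j/N|\ge1/(2N)$. In that visit, the average of the displayed bits is at least $1/(4N)$ away from their bias $\theta$. There are at most two probed visits, so for every $\theta$ this has probability at most $2\beta$.

Averaging over the modes gives
\[
V_k^*\ge G\big(\omega_N-N^2\beta-N^6/W-2N^C\beta\big).
\]
The three error terms sum to at most $1/N$ when $N$ is large.
\end{proof}

\section{Proof of Theorem~\ref{thm:prior}}\label{app:prior}

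We write down a history that teaches the agent every probability of $M_\star$ except $\theta$.

\subsection*{Notation}
\begin{itemize}
\item The states, start state and rewards are those of $M_\star$. Its actions are called \emph{ordinary}. After an ordinary action, the sensor shows the observation $O(s')$ that $M_\star$ assigns to the new state.
\item There are two more actions, $\act{jump}$ and $\act{peek}$, after which the sensor shows $s'$ itself. In $M_\star$ we treat them as $\act{quit}$. They thus send $s$ to a state $\nu(s)$, which is $s$ if $s$ is absorbing and $\odot$ otherwise. We let them do so during the opening too. Quitting there gives return $0$, as does quitting just after the opening, so the lower bounds for $M_\star$ are unaffected.
\item $T(s'\mid s,a)$ denotes the unknown transition probabilities. Let $\chi_1$ and $\chi_0$ be the given counts of $\act{heads}$ and $\act{tails}$ in the row $(\act{coin},\act{flip})$. Let $T^\theta$ denote the transitions of $M_\star$, with $C$ chosen for the prior $\mathrm{Beta}(\chi_1,\chi_0)$. In $T^\theta$, no other row leads to $\act{heads}$ or $\act{tails}$.
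\item $\rho(\act{heads})=\act{tails}$, and $\rho(s)=s$ for every other state.
\item $n=\Theta(h^5)$ is a multiple of all denominators in $T^0$. Constants in $O(\cdot)$ depend only on the fixed model and counts.
\end{itemize}

\subsection*{The History}
To ``jump to $s$'' means to play $\act{jump}$ and observe $s$. The history $\eta_h$ has three phases.
\begin{enumerate}
\item For each $s$, do the following $n^4$ times: jump to $s$, play $\act{peek}$ and observe $\rho(s)$. Then do the same $n^5$ times, observing $\nu(s)$ instead.
\item For each $s$, $s'$ and ordinary $a$, perform $nT^0(s'\mid s,a)$ \emph{trials}. A trial jumps to $s$, plays $a$ and observes $O(s')$, and then plays $\act{peek}$ and observes $\rho(s')$.
\item Jump to $\odot$. For each non-absorbing $s$, jump to $s$ and back to $\odot$, $n^6$ times. Then jump $n^6$ times to $\oplus$, $n^6$ times to $\ominus$ and $n^7$ times to $\odot$. Finally, jump to the start state.
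\end{enumerate}
This history has length $O(n^7)$. It has positive probability because all counts are positive.

\subsection*{The Posterior}
The only unobserved states are the states $x_i$ reached by the ordinary actions in the $O(n)$ trials. Given $x=(x_i)$, the posterior is a product of Dirichlet distributions. For every $x$, all but a fraction $O(1/n)$ of the counts in the rows $(s,\act{peek})$ and $(s,\act{jump})$ lie on $\nu(s)$. These rows are therefore within expected $\ell_1$-distance $O(1/n)$ of those in $M_\star$.

Let trial $i$ use the row $(s_i,a_i)$, and let $y_i$ be the state shown by its $\act{peek}$. Among the $x$ that agree with the sensor, the posterior weight of $x$ is proportional to $H_1(x)H_2(x)$, where
\[
H_1(x)=\E\Big[\prod_iT(x_i\mid s_i,a_i)\Big],\qquad
H_2(x)=\E\Big[\prod_iT(y_i\mid x_i,\act{peek})\ \Big|\ \text{phase 1}\Big].
\]
Both are products of successive ratios of a count to a row total. Call trial $i$ \emph{misread} if $\rho(x_i)\ne y_i$.

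Absorbing states are identified by the sensor, so trials that reach them are never misread and contribute the same factor to $H_2$ for all $x$. In every other trial the row total is $n^4+n^5+O(n)$. The count is $O(n)$ if the trial is misread, and $n^4+O(n)$ if it is not. Hence there is a number $H>0$ such that $H_2(x)=H(1+O(n^{-2}))$ when no trial is misread, and $H_2(x)\le H\cdot O(n^{-3})^r$ when $r\ge1$ trials are misread.

Replace $x_i$ by $y_i$ in each misread trial. The result agrees with the sensor and has no misread trial. Each replacement changes $H_1$ by a ratio of two counts, and so by a factor of at most $O(n)$. Each result arises from at most $O(n)^r$ assignments with $r$ misread trials. The posterior probability that some trial is misread is therefore at most
\[
\sum_{r\ge1}O(n^{-3}\cdot n\cdot n)^r=O(1/n).
\]
Up to total variation $O(1/n)$, we may thus take $x$ to have weight $H_1(x)$ on the assignments without misread trials. In these assignments $x_i=y_i$, except that the trials of the coin row may reach either $\act{heads}$ or $\act{tails}$. Let $T_1$ and $T_0$ be the probabilities of these two outcomes in that row. Summing over $x$, the ordinary rows have a density proportional to the prior times
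\[
(T_0+T_1)^n\prod_{\substack{(s,a)\ne(\act{coin},\act{flip})\\ a\text{ ordinary}}}\ \prod_{s'}T(s'\mid s,a)^{nT^0(s'\mid s,a)} .
\]
Put $\theta=T_1/(T_0+T_1)$. Under a Dirichlet prior, $\theta$ is independent of $T_0+T_1$ and of the other rows. It therefore still has the law $\mathrm{Beta}(\chi_1,\chi_0)$ under this density. By the formulas for Dirichlet means and variances, every ordinary row is within expected $\ell_1$-distance $O(n^{-1/2})$ of its counterpart in $T^\theta$.

Now couple the next $h$ steps under $T$ and under $T^\theta$, with the same policy. They diverge with probability $O(hn^{-1/2})$. For every policy, the value after $\eta_h$ thus differs from the value in $M_\star$ by $O(h^2n^{-1/2})=o(1)$. An agent with loss $h^{1-\delta}$ after $\eta_h$ consequently has loss at most $h^{1-\delta/2}$ in $M_\star$ for large $h$. Corollaries~\ref{cor:time} and~\ref{cor:memory} hold for the prior $\mathrm{Beta}(\chi_1,\chi_0)$, because Theorem~\ref{thm:main} does. This proves the theorem.\qed

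\section{Proof of Hardness in Theorem~\ref{thm:exp}}\label{app:exp}

With polynomially many states, the model can read polynomially many digits of $\theta$ without displaying anything. It can then check the tape over many runs, which produces a constant gap.

Let $L$ be in EXPSPACE and let $x$ be an input of length $n$. A version of $L$ with exponential padding is in PSPACE. Consider the machine that writes $x$ and the padding, and then runs the verifier for that language. Section~\ref{sec:ip} turns it, in polynomial time, into a sweep machine $U$ and a number $k=\poly(n)$ such that, for $N=2^k$,
\[
\omega_N=1\ \text{ if }x\in L,\qquad \omega_N\le\varepsilon/8\ \text{ if }x\notin L .
\]
We may assume that $\varepsilon$ is rational, that $N\ge6/\varepsilon$, and that $U$ idles after its verdict until exactly $N$ sweeps have passed.

\subsection*{Notation}
\begin{itemize}
\item $\ell=4k$. The \emph{secret} $\zeta=\lfloor2^\ell\theta\rfloor$ is a uniform string of $\ell$ bits, which we view as a pair $(\zeta_0,\zeta_1)$ in the field with $N^2$ elements.
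\item For each element $t$ of that field, $J_t(\zeta)$ is the address formed by the first $k$ bits of $\zeta_0+t\zeta_1$. These $N^2$ addresses are uniform and pairwise independent.
\end{itemize}

\subsection*{Reading the Secret}
The following lemma uses Valiant's amplifier~\cite{valiant}. The use of such formulas to detect a small bias with few states comes from work on the coin problem~\cite{bv,bgz}.

\begin{lem}\label{lem:compare}
There is an automaton with $O(\ell)$ states, using fair coins and coins of bias $\theta$, with the following property. For each multiple $\alpha\in[0,1]$ of $2^{-\ell}$ there is an instruction string, computable in space $\poly(\ell)$, after which the automaton reports whether $\theta>\alpha$. It errs with probability at most $2^{-3\ell}$ whenever $|\theta-\alpha|\ge2^{-2\ell}$.
\end{lem}
\begin{proof}
Let $\varphi=(\sqrt5-1)/2$, and let $y\in(0,1)$ be $(4\varphi-\alpha)/3$ rounded to $3\ell$ binary digits. Given these digits as instructions, the automaton samples a bit of bias $y$ in the same way as an address bit. With probability $1/4$ it replaces the bit by one of bias $\theta$. The result, which we call a \emph{leaf}, has a bias within $2^{-3\ell}$ of $\varphi+(\theta-\alpha)/4$. This bias is at least $2^{-2\ell-3}$ away from $\varphi$, on the side given by the sign of $\theta-\alpha$.

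An OR of two ANDs, each of two independent bits of bias $p$, has bias $\psi(p)=1-(1-p^2)^2$. We have
\[
\psi(p)-p=p(1-p)(p-\varphi)(p+1+\varphi),\qquad \psi(p)\le2p^2,\qquad 1-\psi(p)\le4(1-p)^2 .
\]
On $[1/4,7/8]$, the map $\psi$ multiplies the distance from $\varphi$ by at least $1.1$. Outside this interval it at least halves the distance to the nearer of $0$ and $1$. An alternating binary formula of depth $O(\ell)$ on independent leaves therefore has the required error.

The instructions list the leaves from left to right. They also mark the end of each node other than the root, giving its height and whether it is a left child. The automaton is either \emph{active}, or it \emph{holds} a pair $(i,b)$, meaning that the enclosing node of height $i$ has value $b$. When active, it samples the next leaf $b$ and holds $(0,b)$. When it holds $(i,b)$, it waits for the end of that node. If the node is a left child and $b$ does not determine its parent, the automaton becomes active. Otherwise the parent also has value $b$, and the automaton holds $(i+1,b)$. This evaluates the formula with $O(\ell)$ states.
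\end{proof}

\subsection*{The Model}

\paragraph{The script}
A \emph{round} follows a fixed script of instructions, each of which is an action. The script prescribes one run of $U$ for each field element $t$. For each visit to cell $j$ in run $t$, it contains the following.
\begin{enumerate}
\item For every $\zeta'$ with $J_t(\zeta')=j$, comparisons of $\theta$ with $2^{-\ell}\zeta'$ and $2^{-\ell}(\zeta'+1)$. These set a hidden flag if $\theta$ is reported to lie between the two.
\item An instruction that displays a fresh fair coin.
\item A slot in which the agent may play any $\act{commit}(\sigma,\mu)$.
\end{enumerate}
The script ends with $\act{finish}$. Tosses of bias $\theta$ are routed through one row by the string \textsc{Toss}, as in Section~\ref{sec:construction}, except that the three states involved now wait on all other actions.

A deterministic Turing machine that works in space $q=\poly(n)$ generates the script. The agent must type the successive configurations of this machine, each followed by the instruction that it emits, if any. Any other action is a \emph{deviation}. As in Kozen's construction~\cite{kozen}, there are $q$ deterministic automata of polynomial size such that none objects before the first deviation, and at least one objects at that very step. The $i$-th automaton tracks its position within the configuration, and checks symbol $i$ against three symbols of the previous configuration. All of them check the initial configuration and the emitted instructions.

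\paragraph{Audited and real rounds}
Each round is secretly \emph{real} with probability $g=\varepsilon/(8q)$, and otherwise \emph{audited}. An audited round runs one of the $q$ automata, chosen uniformly. It moves to $\odot$ if that automaton objects, and otherwise starts a new round at $\act{finish}$. It never uses $\theta$.

A real round ignores the configurations and executes the instructions. It runs $U$ on the reported symbols and keeps one stored symbol, which is blank at the start of each run. In a flagged visit, it raises a hidden \emph{alarm} if $\sigma$ differs from the stored symbol, and then stores the symbol that $U$ writes. At $\act{finish}$ it moves to $\oplus$ if all runs accepted and there was no alarm, and otherwise to $\odot$.

Only $\oplus$ pays a reward. Within a round, the agent sees nothing but the public coins. The model has polynomial size and can be built in polynomial time.

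\subsection*{Analysis}
There is at most one real round, and $\theta$ is independent of everything before it. The script has $N^4=2^\ell$ visits, and hence at most $2^{2\ell+1}$ comparisons. The bias $\theta$ lies within $2^{-2\ell}$ of a multiple of $2^{-\ell}$ with probability at most $2^{1-\ell}$. By Lemma~\ref{lem:compare}, the probability that some comparison errs before any deviation is at most $2^{2-\ell}\le1/N$. If none errs, the flagged visits in run $t$ are exactly the visits to cell $J_t(\zeta)$.

\paragraph{Members}
Let $x\in L$. An honest agent survives all audited rounds, and reaches $\oplus$ with probability at least $1-1/N$. Let $Q=2^{\poly(n)}$ bound the length of a round without deviation. The expected time to absorption is at most $Q/g$. Choose $1-\gamma=\varepsilon g/(2Q)$, which has polynomially many bits. Since $\gamma^t\ge1-(1-\gamma)t$, we obtain
\[
(1-\gamma)V^*\ge1-1/N-\varepsilon/2\ge1-\varepsilon .
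\]

\paragraph{Non-members}
Let $x\notin L$ and fix any policy. Up to the first deviation or $\act{finish}$, the history within a round is independent of the kind of round, of $\theta$, and of all hidden randomness.

Let $d_i$ be the probability that round $i$ is reached and contains a deviation. With probability at least $(1-g)d_i/q$, round $i$ is audited and its first deviation leads to $\odot$. These events are disjoint, so $\sum_id_i\le q/(1-g)$. The real round therefore contains a deviation with probability $g\sum_id_i\le\varepsilon/4$.

Now condition on reaching the real round. Call a run \emph{clean} if it is completed without deviation, and every reported symbol is the one last written in that cell during the run (blank at first). Given the past, a run is clean and accepted with probability at most $\omega_N$. By Markov's inequality, at least half of the $N^2$ runs are clean and accepted with probability at most $2\omega_N\le\varepsilon/4$.

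Fix any other history of the round in which there is no deviation and all runs accept. At least $N^2/2$ of its runs $t$ contain a false report, say at cell $j_t$. The secret is still uniform given this history. The number of these runs with $J_t(\zeta)=j_t$ has mean at least $N/2$, and by pairwise independence its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $2/N$. If it is not zero and no comparison errs, the alarm is raised. Altogether,
\[
(1-\gamma)V^\pi\le\Pr(\text{reach }\oplus)\le\frac\varepsilon4+\frac\varepsilon4+\frac2N+\frac1N\le\varepsilon ,
\]
which completes the reduction.\qed

\end{document}
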